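\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\GG}{\mathcal G}
\newcommand{\BB}{\mathcal B}
\newcommand{\ba}{\mathbf a}
\newcommand{\Ex}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent{\bf Proof.\ }}
\newcommand{\qed}{\ \ \rule{1ex}{1ex}\medskip}
\def\ER{Erd\H{o}s--R\'enyi}

\begin{document}
\title{Entropy of the Aldous--Ross Hybrid Graph:\\ Linear Term, Sharp Remainder and Short Names}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hybrid model of Aldous and Ross, the $N$ vertices of a sparse \ER\ graph arrive one at a time, and each builds an $A$-ary name of length $\sim\beta\log_A N$ partly by copying letters from its earlier neighbors. They found the entropy of the resulting graph-with-names up to $o(N\log N)$ when $\beta>1$. For every $\beta>0$, with edges undirected and repeated names allowed, we give an expansion of the entropy whose remainder is
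$-N\exp(-\Theta((\log N)^{1/4}(\log\log N)^{3/4}))$.
The entropy rate is piecewise linear in $\beta$, with infinitely many corners in $(0,1]$. The term of order $N$ involves a constant which we obtain as an exponentially convergent limit of entropies on finite trees. The main step is a decay of correlations for the hidden arrival times, proved through a change of variables that makes their conditional law log-concave.
\end{abstract}

\section{Introduction}

The entropy of a discrete random object $X$ is $\ent(X)=-\sum_x\Pr(X=x)\log\Pr(X=x)$; our logarithms are natural. Aldous and Ross \cite{AR} proposed studying it for sparse $N$-vertex graphs whose vertices carry names of length $O(\log N)$. Edges and names then both contribute at order $N\log N$, and the coefficient of $N\log N$ is called the \emph{entropy rate}.

Their main result concerns the \emph{hybrid model} $\GG_N$. This is an \ER\ graph of mean degree $\alpha$, grown one vertex at a time, in which each new name is a random mixture of a fresh string and the names of the earlier neighbors. Names have length $L\sim\beta\log_AN$ over an alphabet of size $A$, and the order of arrival is forgotten at the end. For $\beta>1$ they proved
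\begin{equation}\label{AR}
\ent(\GG_N)=\Big(\frac\alpha2-1+\frac{\beta\bar h}{\log A}\Big)N\log N+o(N\log N),
\end{equation}
with $\bar h$ as in (\ref{hbar}) below.

We sharpen (\ref{AR}) and remove the restriction on $\beta$. For $\beta>1$ our result is
\begin{equation}\label{intro}
\ent(\GG_N)=\Big(\frac\alpha2-1\Big)N\log N+\bar hNL+\Big(1+\frac\alpha2\log\frac e\alpha+\kappa(\alpha)\Big)N-Ne^{-\Theta(\lambda_N)},
\end{equation}
where $\kappa(\alpha)$ depends on neither $A$ nor $\beta$, and
\[\lambda_N=(\log N)^{1/4}(\log\log N)^{3/4}.\]
The $\Theta$ is a two-sided bound. So the remainder is smaller than $N$ divided by any power of $\log N$, but it is not $O(N^{1-\delta})$ for any $\delta>0$. For $\beta\le1$ there is one more explicit term, which comes from repeated components. It changes the entropy rate for every $\beta<1$ and produces infinitely many phase transitions.

Section \ref{s:remarks} explains where the terms come from and reviews earlier work, and Section \ref{s:back} lists standard facts. Section \ref{s:model} states the two theorems and reduces them to two harder propositions, which are proved in Sections \ref{s:linear} and \ref{s:rem}. Section \ref{s:open} lists open problems.

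\section{Remarks on what the names reveal}\label{s:remarks}

At order $N\log N$, forgetting the arrival order simply saves $\log N!$. At order $N$ we must ask how much of that order can be read from the names. Two earlier neighbors of a vertex typically have independent names, while any other two of its neighbors have correlated names. So the names reveal the \emph{peaks}, the two-edge paths whose middle vertex arrived last. They reveal nothing more: for instance, they do not tell which end of an isolated edge came first. The constant $\kappa(\alpha)$ is the entropy per vertex of the set of peaks.

To show that $\kappa(\alpha)$ exists we have to control the arrival times given the peaks. These are uniform on a union of order polytopes, which is not convex in general. We straighten it into a convex set by a piecewise linear map, and deduce exponential decay of correlations for every $\alpha$.

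The remainder in (\ref{intro}) is the entropy of the peaks that cannot be read off. Vertices of degree about $k$ occur with frequency $e^{-\Theta(k\log k)}$, and the direction of an edge between two of them can be misread with probability $e^{-\Theta(L/k^3)}$. Balancing the exponents gives $\lambda_N$.

\subsection{Remarks on conventions}
In \cite[Section 5.5]{AR} vertices with repeated names are renamed, which is shown there to preserve the rate when $\beta>1$. We keep the names that the model produces, as one must when $\beta<1$. The argument of \cite[Section 5.6]{AR} uses the directions of the edges. Displaying them changes the entropy by $O(N)$, which is immaterial in (\ref{AR}) but not in (\ref{intro}). Our graphs are undirected; the directed version is treated in a remark at the end of Section \ref{s:rem}.

\subsection{Related work}
We know of no earlier refinement of (\ref{AR}). Entropies of unlabelled graphs without names have been expanded for \ER\ graphs of large degree \cite{CS}, preferential attachment graphs \cite{LMS} and small-world graphs \cite{KLPS}. From \cite{CS} we take the identity that relates labelled and unlabelled entropy through the automorphism group. Binary trees with names inherited from the parent are studied in \cite{MTS}. The entropy of Bordenave and Caputo \cite{BC}, extended to marked graphs by Delgosha and Anantharam \cite{DA}, describes terms of order $N$ when the marks come from a fixed finite set. Here there are $N^{\beta+o(1)}$ possible marks.

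That only the peaks matter (Lemma \ref{l:pattern}) is the analog, for this model, of the Verma--Pearl criterion for Markov equivalence \cite{VP}. Sizes of the equivalence classes of random acyclic digraphs are studied in \cite{KSSU}. Our straightening map is in the spirit of Stanley's transfer map \cite{St}. Gamarnik and Ramanan \cite{GR} used decay of correlations to find volumes of polytopes attached to regular graphs of large girth. Combining a Poincar\'e inequality with a Cram\'er--Rao bound, as we do in Lemma \ref{l:decay}, is a known device for Markov chains; see for example \cite{PI}.

\section{Technical background}\label{s:back}

Conditional entropy $\ent(X|Y)$ and conditional mutual information $I(X;Y|Z)$ are always averaged. The letters $c,C,\delta$ denote positive constants depending only on $A,\alpha,\beta$, which may change from line to line, and $N$ is large. A quantity is \emph{negligible} if it is $O(N\exp(-(\log N)^{1/3}))$. Note that $\lambda_N=o((\log N)^{1/3})$.

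Relative entropy is at most the $\chi^2$ divergence, so for discrete $W$
\begin{equation}\label{chi}
I(W;Y)\le\sum_w\Var\big(\Pr(W=w|Y)\big)/\Pr(W=w).
\end{equation}
Suppose a fair bit $B$ decides whether $Y$ has law $Q^{\otimes L}$ or $Q'^{\otimes L}$, where $\chi^2(Q\|Q')\le1$. Conditional entropy is at least the Bayes error, so the usual Hellinger bound gives
\begin{equation}\label{test}
\ent(B|Y)\ge\tfrac14\big(1-\tfrac12\chi^2(Q\|Q')\big)^{2L}.
\end{equation}

Marginals of log-concave functions are log-concave \cite{Pr}. A probability density of the form $e^{-|y|^2/2}\times(\text{log-concave})$ satisfies $\Var\,g\le\Ex|\nabla g|^2$ for Lipschitz $g$ \cite{BL}.

Let $T^s$ be the Galton--Watson tree with $\Poi(s)$ offspring and root $o$, and let $T^s_r$ be its part of depth at most $r$. In $G(n,\alpha/N)$ with $n\le N$, path counting shows that the ball of radius $r\ge1$ about a vertex has mean size at most $C^r$, and contains a cycle with probability at most $C^r/N$. If $r=\lfloor\eps\log N\rfloor$ with $\eps$ small, and $|s-\alpha n/N|\le\alpha/N$, the ball can be coupled to equal $T_r^s$ outside probability $O(N^{-\delta})$. Indeed both have at most $N^{1/5}$ vertices outside probability $O(N^{-1/10})$, and the usual coupling of explorations fails within $j$ vertices with probability $O(j^2/N)$.

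For an unlabelled tree $\tau$ with $k$ vertices put $\rho_\tau=\alpha^{k-1}e^{-\alpha k}/|\Aut\,\tau|$. Then $T^\alpha$ is isomorphic to $\tau$, ignoring the root, with probability $k\rho_\tau$. Uniformly for $k\le\log N$, the number $n_\tau$ of components of $G(N,\alpha/N)$ isomorphic to $\tau$ satisfies
\begin{equation}\label{count}
\Ex n_\tau=N\rho_\tau(1+O(k^2/N)),\qquad \Var\,n_\tau=O(N).
\end{equation}
The variance bound is the Efron--Stein inequality, since one edge changes $n_\tau$ by at most 2.

\section{The hybrid model}\label{s:model}

\subsection{The model and the formulas}

{\bf Model.} Fix an integer $A\ge2$ and $\alpha,\beta>0$, and let $L=L_N\sim\beta\log_AN$. Any finite graph can be named as follows. Give its vertices independent uniform \emph{times} $U_v\in[0,1]$. The \emph{parents} of $v$ are its earlier neighbors, $q_v$ is their number, and the other neighbors are its \emph{children}. Proceed in order of time, independently in each of $L$ coordinates. The letter at $v$ is a uniform choice among $q_v+1$ letters: those of its parents in that coordinate, and a fresh uniform letter. Apply this to $G=G(N,\alpha/N)$ and call the array of names $\ba$. Then $\GG_N$ is the isomorphism class of the undirected named graph $(G,\ba)$.

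\smallskip
Listing the vertices by time gives the construction in \cite[Section 5.1]{AR}. The formulas have three ingredients.

First, let $(n_a)$ be the letter counts of $q$ independent uniform letters, and let $h(q)$ be the mean entropy of the distribution $a\mapsto(n_a+1/A)/(q+1)$. This is $h_A(q)$ in \cite{AR}. Put
\begin{equation}\label{hbar}
\bar h=\int_0^1\Ex\,h(\Poi(\alpha t))\,dt .
\end{equation}

Second, a \emph{peak} is a path $u,v,w$ with $U_v>\max(U_u,U_w)$. The \emph{pattern} $P(\Gamma)$ of a graph $\Gamma$ is its set of peaks, and $F(\Gamma)$ is the entropy of $P(\Gamma)$ for fixed $\Gamma$. For $r\ge2$ put
\[ d_r(s)=\Ex F(T_r^s)-s\,\Ex F(T^s_{r-1}),\qquad \kappa_r(\alpha)=\int_0^1d_r(\alpha t)\,dt .\]

Third, for a named tree $x$ with $k$ vertices, let $p(x)$ be the probability that naming its underlying tree gives each vertex the name it has in $x$. Put
\[\rho(x)=\frac{\alpha^{k-1}e^{-\alpha k}p(x)}{|\Aut\,x|},\qquad\phi(\mu)=\Ex\log(\Poi(\mu)!),\qquad\Psi_N=\sum_x\phi(N\rho(x)).\]
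The sum is over isomorphism classes of finite trees with names of length $L$, and automorphisms must preserve names.

\begin{Theorem}[Entropy formula]\label{t:main}
Let $A\ge2$ and $\alpha,\beta>0$. As $r\to\infty$, $\kappa_r(\alpha)$ decreases to a limit $\kappa(\alpha)$, with $\kappa_r(\alpha)-\kappa(\alpha)\le Ce^{-cr}$. Moreover
\[
\ent(\GG_N)=\Big(\frac\alpha2-1\Big)N\log N+\bar hNL+\Big(1+\frac\alpha2\log\frac e\alpha+\kappa(\alpha)\Big)N+\Psi_N-R_N,
\]
where $Ne^{-C\lambda_N}\le R_N\le Ne^{-c\lambda_N}$ for all large $N$.
\end{Theorem}

To evaluate $\Psi_N$, give $T=T^\alpha$ independent uniform times. When $T$ is finite, put $H(T)=\sum_vh(q_v)$, and let $\pi(T)$ be the probability that fresh times on the same tree produce the same pattern. Integrands below are zero when $T$ is infinite. Let $\BB$ be the set of possible values of $(\log A)/H(T)$ for finite $T$.

\begin{Theorem}[Entropy rate formula]\label{t:rate}
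Let $A\ge2$ and $\alpha,\beta>0$.

\noindent(a) The entropy rate of $\GG_N$ is
\[ c_*(\beta)=\frac\alpha2-1+\frac{\beta\bar h}{\log A}+\Ex\Big[\frac1{|T|}\Big(1-\frac{\beta H(T)}{\log A}\Big)_+\Big].\]
This is convex and piecewise linear in $\beta$. Its set of corners is $\BB$, which is infinite, has maximum $1$, and accumulates only at $0$.

\noindent(b) If $\beta\notin\BB$ then, up to $O(N^{1-\delta})$, $\Psi_N$ equals
\[N\,\Ex\Big[\frac{\log N-LH(T)-1+\log(\alpha^{|T|-1}e^{-\alpha|T|}\pi(T))}{|T|}\,\Ind_{(\beta H(T)<\log A)}\Big].\]
In particular $\Psi_N=O(N^{1-\delta})$ for $\beta>1$, which gives (\ref{intro}).

\noindent(c) If $\beta\in\BB\setminus\{1\}$ and $L=\beta\log_AN+O(1)$, then for some $b_*>0$
\[\ent(\GG_N)=c_*(\beta)N\log N+(b_*+o(1))N\sqrt{\log N}.\]
\end{Theorem}

\subsection{Patterns and an exact decomposition}

Fix a finite graph and a pattern $P$ of positive probability. Direct each edge from its earlier to its later end. A vertex with at least two parents is a \emph{collider}, and $P$ records exactly the colliders and their parent sets. Delete the edges pointing into colliders, and call the components of what remains \emph{clusters}. A cluster is \emph{free} if it contains no collider. The edges of free clusters are \emph{free}, and all other edges are \emph{fixed}.

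\begin{Lemma}\label{l:pattern}
Clusters are trees. The direction of each fixed edge is determined by $P$, and no fixed edge points into a free cluster. Up to ties, the times have pattern $P$ if and only if

(i) they respect the directions of the fixed edges, and

(ii) each vertex has at most one free edge pointing into it.

\noindent The law of the names given the times depends only on $P$.
\end{Lemma}
\proof Take times with pattern $P$. Each edge of a cluster points to a vertex with exactly one parent, and none points to the earliest vertex of the cluster. Counting edges shows that the cluster is a tree directed away from its earliest vertex. A collider in the cluster must be that vertex. This gives the first two sentences and the necessity of (i) and (ii). Conversely, under (i) and (ii) each collider of $P$ has its prescribed parents and every other vertex has at most one parent.

The probability of the letters $(a_v)$ in one coordinate is a product over vertices. Outside free clusters the parent sets, and hence the factors, are determined by $P$. A free cluster contributes $A^{-1}\prod_{uv}\frac12(\Ind_{(a_u=a_v)}+1/A)$, a product over its edges, whichever of its vertices is earliest.\qed

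Times satisfying (i) and (ii) will be called \emph{admissible}.

The law of $(G,\ba)$ is invariant under relabelling. So given $\GG_N$ it is uniform on $N!/|\Aut(G,\ba)|$ possibilities. With $P=P(G)$, the chain rule and Lemma \ref{l:pattern} give
\begin{equation}\label{decomp}
\begin{split}
\ent(\GG_N)={}&\ent(G)-\log N!+\ent(\ba|G,U)+\Ex\log|\Aut(G,\ba)|\\
&+\Ex F(G)-\ent(P|G,\ba).
\end{split}
\end{equation}
By independence of the edges and Stirling's formula,
\[\ent(G)-\log N!=\Big(\frac\alpha2-1\Big)N\log N+\Big(1+\frac\alpha2\log\frac e\alpha\Big)N+O(\log N).\]
Theorem \ref{t:main} therefore follows from the next four results.

\begin{Proposition}\label{p:names}
$\ent(\ba|G,U)=\bar hNL+O(N^{1-\delta})$.
\end{Proposition}
\begin{Proposition}\label{p:aut}
$\Ex\log|\Aut(G,\ba)|-\Psi_N$ is negligible.
\end{Proposition}
\begin{Proposition}\label{p:F}
$\kappa_r(\alpha)$ decreases exponentially fast to a limit $\kappa(\alpha)$, and $\Ex F(G)=\kappa(\alpha)N+O(N^{1-\delta})$.
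\end{Proposition}
\begin{Proposition}\label{p:rem}
$Ne^{-C\lambda_N}\le\ent(P|G,\ba)\le Ne^{-c\lambda_N}$.
\end{Proposition}

We prove the first two now, and the last two in Sections \ref{s:linear} and \ref{s:rem}.

\subsection{The names given the times}
This is the calculation of \cite[Section 5.2]{AR} with an error term. Call $v$ \emph{tame} if $v$, its neighbors and all their ancestors induce a tree. Let $r=\lfloor\eps\log N\rfloor$. If $v$ is not tame, then either its $r$-ball contains a cycle, or there is a path $v,v_1,\dots,v_r$ with $U_{v_1}>\dots>U_{v_r}$. So
\begin{equation}\label{tame}
\Pr(v\text{ is not tame})\le C^r/N+\alpha^r/r!=O(N^{-\delta}).
\end{equation}

\noindent{\bf Proof of Proposition \ref{p:names}.} Given $(G,U)$, reveal the letters in order of time. Every letter is uniform, by symmetry. The parents of a tame vertex $v$ have disjoint ancestries, hence independent letters, so $v$ contributes $Lh(q_v)$. Any vertex contributes at most $L\log A$. Given $U_v=t$, the law of $q_v$ is Binomial$(N-1,\alpha t/N)$, which is within $O(1/N)$ of $\Poi(\alpha t)$ in total variation.\qed

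We record some correlations for later use. Fix a real function on the alphabet with mean 0 and variance 1 under the uniform law, and let $\xi_w$ be its value at the letter of $w$ in one coordinate. Condition on $(G,U)$ with $v$ tame. Put $c_w=1/(q_v+1)$ for a parent $w$ of $v$, and $c_w=1/(q_w+1)$ for a child. Given the letters at $v$ and its parents, the letters at its children $w$ are independent, and $\xi_w$ has mean $c_w\xi_v$. Hence for distinct neighbors $u,w$ of $v$,
\begin{equation}\label{corr}
\Ex\xi_v\xi_w=c_w,\qquad\Ex\xi_u\xi_w=\begin{cases}0&\text{if both are parents of }v,\\c_uc_w&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Automorphisms}
Given the graph, the times and all earlier names, a letter at $v$ takes any specified value with probability at most $(q_v+1/A)/(q_v+1)$. So under this conditioning
\begin{equation}\label{atom}
\Pr(v\text{ gets a specified name})\le\exp\big(-L/(2q_v+2)\big).
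\end{equation}
In a tree with $k$ vertices $\sum_v(q_v+1)<2k$, so $\sum_v1/(q_v+1)\ge k/2$ and $p(x)\le e^{-Lk/4}$. We also have $\phi(\mu)\le\mu^2/2$, $\rho(x)\le p(x)$ and $\sum_x\rho(x)=\sum_\tau\rho_\tau\le1$. Thus for any $K$
\begin{equation}\label{tail}
\sum_{x:\,|x|\ge K}\phi(N\rho(x))\le N^2e^{-LK/4}.
\end{equation}

\noindent{\bf Proof of Proposition \ref{p:aut}.} Let $D=\lceil(\log N)^{2/5}\rceil$ and $K=C_0D$ for a large constant integer $C_0$. Call $v$ \emph{exceptional} if its $2K$-ball contains a cycle, a vertex of degree above $D$, or another vertex with the name of $v$. By path counting and (\ref{atom}), this has probability at most
\[C^K\big(1/N+\alpha^D/D!+e^{-L/(2D+2)}\big)\le e^{-D}.\]

Consider pairs of disjoint $K$-vertex subtrees of $G$, all of whose vertices have degree at most $D$ in $G$, together with an isomorphism between them. Each is specified by a walk around the first tree and the image of that walk, so there are at most $N^2D^{4K}$. Apply (\ref{atom}) to the later vertex of each matched pair. The isomorphism preserves names with probability at most $e^{-KL/(2D+2)}$. For large $C_0$, outside probability $N^{-2}$ none does. Assume this from now on; the excluded event contributes $o(1)$.

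Call a component \emph{small} if it is a tree with fewer than $K$ vertices, and let $m_x$ be the number of small components isomorphic to the named tree $x$. The group $\Aut(G,\ba)$ acts on the small components, and the image of this action has order $\prod_xm_x!$. We claim that each $\sigma$ in the kernel fixes each non-exceptional $v$. It suffices to show that $\sigma v$ is within distance $2K$ of $v$. This is clear if the component of $v$ is small. Otherwise $v$ lies in a $K$-vertex subtree with degrees at most $D$, and this subtree must meet its image. The claim follows, so the kernel has order at most $N$ to the power of the number of exceptional vertices. Hence $\Ex\log|\Aut(G,\ba)|-\Ex\sum_x\log m_x!$ is negligible.

Given $G$, the $n_\tau$ components of shape $\tau$ are named independently, and each falls in class $x$ with probability $\rho(x)/\rho_\tau$. Adding an $n$th such component changes $\sum_x\log m_x!$ by at most $\log n$. By (\ref{count}), replacing $n_\tau$ by a $\Poi(N\rho_\tau)$ variable therefore changes the expectation by $O(\sqrt N\log N)$. After this replacement $m_x$ is $\Poi(N\rho(x))$. There are at most $4^K=N^{o(1)}$ small shapes, and (\ref{tail}) bounds the remaining terms of $\Psi_N$.\qed

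\subsection{Proof of Theorem \ref{t:rate}}
Fix a tree $\tau$ with $k$ vertices and a pattern $P$, of probability $\pi_P>0$. Let $Q_P$ be the law of the letters in one coordinate. It has full support and entropy $H=\sum_vh(q_v)$. We have $H\ge\log A$, with equality only for $k=1$. Also $H\ge k/4$, because the atoms of $Q_P$ are at most $e^{-k/4}$. Every pair $(\tau,P)$ has positive probability under $T^\alpha$, so this proves the assertions about $\BB$ and about the shape of the function $c_*$.

Put $\psi(\mu)=\phi(\mu)/\mu$, and let $X$ be the result of naming $T$. Then
\[\Psi_N=N\,\Ex\big[\psi(N\rho(X))/|T|\big].\]
We have $0\le\psi(\mu)\le\mu/2$. Since $\phi(\mu)=\mu\log\mu-\mu+\ent(\Poi(\mu))$, we also have $\psi(\mu)=\log\mu-1+O(\mu^{-1/2})$ for $\mu\ge1$. In particular $\psi(N\rho(X))=O(\log N)$. By (\ref{tail}), trees above a large constant size contribute $O(1)$, and these all have $\beta H>\log A$. So it suffices to treat one pair $(\tau,P)$ at a time.

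Given $(\tau,P)$, the variable $J=-\log Q_P^{\otimes L}(X)$ is a sum of $L$ i.i.d.\ bounded terms of mean $H$. By (\ref{corr}), distinct patterns give distinct laws $Q_P$. Now $p(X)=\sum_{P'}\pi_{P'}Q_{P'}^{\otimes L}(X)$. Apply Hoeffding's inequality to the log likelihood ratios, and use (\ref{atom}). Outside probability $O(N^{-\delta})$, the names in $X$ are distinct and
\[\log(N\rho(X))=\log N-J+\log(\alpha^{k-1}e^{-\alpha k}\pi_P)+O(N^{-\delta}).\]
By Hoeffding's inequality again, outside probability $O(N^{-\delta})$ this is below $-\delta\log N$ if $\beta H>\log A$, and above $\delta\log N$ if $\beta H<\log A$. Taking expectations proves (b).

If $\beta H=\log A$, the conditional mean of $\psi(N\rho(X))$ is
\[\Ex(\log N-J)_++O(1)=o(\log N).\]
With Theorem \ref{t:main} this proves (a). In case (c) we have $\log N-LH=O(1)$ for such pairs. By the central limit theorem and uniform integrability, the last display is then $(\sigma+o(1))\sqrt{L/2\pi}$, where $\sigma^2=\Var(J)/L$. Here $\sigma>0$, because $k\ge2$ and $Q_P$ is not uniform, by (\ref{corr}). All other terms together are $c_*(\beta)N\log N+O(N)$.\qed

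\section{The linear term}\label{s:linear}

We prove Proposition \ref{p:F} by adding vertices one at a time and showing that each increment of $F$ is nearly a local quantity. This needs two estimates on the times given the pattern.

\subsection{Straightening the admissible set}

\begin{Lemma}\label{l:poinc}
Fix a finite graph and condition on its pattern. If $S$ is a set of colliders and $g$ is a Lipschitz function of $U_S=(U_v)_{v\in S}$, then
\[\Var\,g\le\Ex\sum_{v\in S}(\partial_vg)^2 .\]
\end{Lemma}
\proof Write $U_v=\Phi(y_v)$, where $\Phi$ is the distribution function of the absolute value of a standard normal. Then $y$ has density proportional to $\exp(-\frac12\sum_vy_v^2)$ on the admissible part of the positive orthant.

We change coordinates on each free cluster. Let $m$ be the minimum of $y$ on the cluster. For each of its edges $uv$, with $y_u<y_v$, set
\[x_{uv}=-x_{vu}=y_v-m .\]
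This gives one real coordinate per edge. We claim that, up to null sets, $y\mapsto(m,x)$ is a volume-preserving bijection from the positive vectors satisfying (ii) onto the convex cone
\begin{equation}\label{cone}
m>0,\qquad x_{vu}+x_{vw}>0\ \text{ for all distinct edges $vu,vw$ of the cluster}.
\end{equation}
Suppose (ii) holds. If $v$ is earlier than both $u$ and $w$, both terms in (\ref{cone}) are positive. If $y_u<y_v<y_w$, their sum is $y_w-y_v>0$. Conversely, take a point of (\ref{cone}) with nonzero coordinates, and direct $u\to v$ when $x_{uv}>0$. No vertex has two incoming edges, so the tree is directed away from a unique vertex. Give that vertex the value $m$, and put $y_v=m+x_{uv}$ for $u\to v$. By (\ref{cone}), $y$ increases along the arrows, so this inverts the map. For each choice of earliest vertex the map is linear with determinant $\pm1$. This proves the claim.

In the new coordinates, a vertex $v$ of a free cluster has
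\[y_v=m+\max\big(0,\max_ux_{uv}\big),\]
where $u$ runs over its neighbors in the cluster tree. This is a nonnegative convex function, so $y_v^2$ is convex. No fixed edge points into a free cluster. Hence each constraint in (i) says that a convex function is less than an unchanged coordinate, and the new domain is convex.

The coordinates $y_S$ are unchanged, so the new density is $e^{-|y_S|^2/2}$ times a log-concave function. By Section \ref{s:back} the marginal density of $y_S$ has the same form, and it satisfies the Poincar\'e inequality with constant 1. Finally $0<\Phi'\le1$.\qed

\subsection{The influence of one time}

Let $T$ be a finite tree with root $o$, and condition on $P=P(T-o)$. The \emph{branch} $T(v)$ consists of the vertices whose path to $o$ contains $v$. All edges at a collider are fixed, so Lemma \ref{l:pattern} gives a \emph{Markov property}. If $S$ is a set of colliders with disjoint branches, then given $U_S$ the times on the sets $T(v)\setminus\{v\}$, $v\in S$, and the times on the rest of $T$ are mutually independent.

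Fix integers $\ell,\Delta\ge2$. Call a collider $v$ \emph{good} if at most $\Delta$ vertices of $T(v)$ lie within distance $2\ell$ of $v$, and every path of $\ell$ edges among them contains a peak. This property is determined by $T$ and $P$. Let $Z_v$ be the vector of times at the vertices of $T(v)$ at distance at least $2\ell$ from $v$.

\begin{Lemma}\label{l:score}
There is $\Lambda=\Lambda(\Delta)$ with the following property. If $v$ is good, then given $U_v=x\in(0,1)$, the vector $Z_v$ has a density $p_x(z)$ whose set of positivity does not depend on $x$. On that set, $x\mapsto\log p_x(z)$ is $\Lambda$-Lipschitz.
\end{Lemma}
\proof Up to normalization, $p_x(z)$ is the volume of admissible choices for the other times in $T(v)$. We factor this volume.

Let $V^+$ be the set of vertices of $T(v)\setminus\{v\}$ reached from $v$ by following fixed edges forward. Let $V^-$ be the set reached by following fixed edges backward and free edges either way. A path through a peak traverses one fixed edge forward and another backward. So $V^+$ and $V^-$ lie within distance $\ell-1$ of $v$.

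The rest of $T(v)$ consists of branches $T(w)$, each attached by a fixed edge to some $u\in V^-\cup V^+$. This edge imposes $U_w>U_u$ if $u\in V^-$, and $U_w<U_u$ if $u\in V^+$. Let $\gamma_w(z)$ be the volume of times on $T(w)$ that agree with $z$ and satisfy the constraints internal to $T(w)$. Put $\gamma(z)=\prod_w\gamma_w(z)$. If $\gamma(z)=0$ then $p_x(z)=0$, so assume $\gamma(z)>0$. Let $\nu_w$ be the law of $U_w$ under the uniform measure on those times.

\smallskip\noindent\emph{Step 1: $\nu_w$ has density at most $\Delta$.} Condition further on the directions of all edges in $T(w)$, and let $f$ be the resulting density of $U_w$. Let $w$ have $i$ strict ancestors and $j$ strict descendants in this orientation. Directed paths contain no peak, so all these vertices are within distance $2\ell-1$ of $v$. Thus their times are not specified by $z$, and $i,j<\Delta$.

Multiplying the times of $w$ and its ancestors by $\theta\in(0,1)$ preserves every edge direction. So $f(\theta t)\ge\theta^if(t)$, and in the same way $f(1-\theta(1-t))\ge\theta^jf(t)$. Integrating over $\theta$,
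\[1\ge f(t)\Big(\frac t{i+1}+\frac{1-t}{j+1}\Big)\ge\frac{f(t)}\Delta .\]
The bound passes to the mixture $\nu_w$.

\smallskip\noindent\emph{Step 2: the dependence on $x$.} The volume equals $\gamma(z)\Omega^-(x)\Omega^+(x)$, where
\[\Omega^-(x)=\int_{[0,1]^{V^-}}\Ind_{((x,t)\text{ admissible})}\prod_{u\in V^-}\omega_u(t_u)\,dt,\qquad\omega_u(t)=\prod_{w\text{ attached to }u}\nu_w(t,1],\]
and $\Omega^+$ is the analogous integral over $V^+$ with $\nu_w[0,t)$. For $u\in V^-$ the function $\omega_u$ takes values in $[0,1]$, has $\omega_u(0)=1$, and is $\Delta^2$-Lipschitz by Step 1.

Put $n=|V^-|$, and split the integral according to $E=\{u:t_u<x\}$. Substitute $t_u=xs_u$ for $u\in E$, and $t_u=x+(1-x)s_u$ otherwise. Admissibility depends only on relative order, so
\[\Omega^-(x)=\sum_Ex^{|E|}(1-x)^{n-|E|}\int_{\Sigma_E}\prod_u\omega_u(t_u(x,s))\,ds .\]
Here $\Sigma_E$ is a union of some of the $n!$ order simplices of the unit cube, and it depends on neither $x$ nor $z$. Let $a$ be the least $|E|$ with $\Sigma_E$ nonempty. Then $x^{-a}\Omega^-(x)$ has Lipschitz constant bounded in terms of $\Delta$.

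It is also bounded below in terms of $\Delta$. Put $\eta=1/(4\Delta^2)$. For $x\le\eta$, keep one nonempty $\Sigma_E$ with $|E|=a$ and restrict to $s\in[0,\eta]^n$. This set has volume at least $\eta^n/n!$, and on it $t_u\le2\eta$, so $\omega_u\ge1/2$. For $x>\eta$ we have $x^{-a}\Omega^-(x)\ge\Omega^-(\eta)$, because $x$ enters the constraints on $V^-$ only as an upper bound.

So $\log(x^{-a}\Omega^-(x))$ is Lipschitz with a constant depending only on $\Delta$. Reversing time, the same holds for $\log((1-x)^{-a'}\Omega^+(x))$ with $a'=|V^+|$. The factor $x^a(1-x)^{a'}$ cancels on normalizing, and we get
\[p_x(z)=\frac{\gamma(z)e^{\vartheta(x,z)}}{\int\gamma(z')e^{\vartheta(x,z')}dz'}\]
with $\vartheta$ Lipschitz in $x$, uniformly in $z$. The logarithm of the denominator has the same Lipschitz bound.\qed

\subsection{Decay of correlations}

For a rooted tree $T$ of depth at most $r$, let $W$ record the directions of the edges within distance 2 of $o$, and let $n(T)$ be the number of these edges. Let $Y$ be the vector of times at depths $r-1$ and $r$. Put
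\[I_r(T)=I(W;Y\mid P(T-o))\le n(T)\log2 .\]

\begin{Lemma}\label{l:decay}
$\Ex I_r(T^s_r)\le Ce^{-cr}$, uniformly in $0\le s\le\alpha$.
\end{Lemma}
\proof \emph{Step 1: contraction.} Fix $T$ and condition on $P(T-o)$. Let $S_1$ consist of the first good vertex of depth at least 2, if there is one, on each path from $o$. Let $S_{j+1}$ consist of the first good vertex at distance at least $2\ell$ from $v$, on each path leading from some $v\in S_j$ away from $o$. The vertices of each $S_j$ have disjoint branches.

Suppose every path from $o$ to depth $r-1$ meets $S_m$. For a bounded function $f$ of $Y$, put $g_j=\Ex(f|U_{S_j})$. For $j<m$ the Markov property gives $g_j=\Ex(g_{j+1}|U_{S_j})$. The variable $g_{j+1}$ is a function of $(Z_v)_{v\in S_j}$, and these vectors are independent given $U_{S_j}$. By Lemma \ref{l:score}, $g_j$ is Lipschitz, and almost everywhere
\[\partial_vg_j=\Ex(g_{j+1}\zeta_v|U_{S_j}),\qquad\zeta_v=\partial_x\log p_x(Z_v)\big|_{x=U_v}.\]
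Given $U_{S_j}$, the $\zeta_v$ are independent, centered and bounded by $\Lambda$. Bessel's inequality gives $\sum_v(\partial_vg_j)^2\le\Lambda^2\Var(g_{j+1}|U_{S_j})$. So by Lemma \ref{l:poinc},
\[\Var\,g_j\le\Lambda^2(\Var\,g_{j+1}-\Var\,g_j).\]
With $\theta=\Lambda^2/(1+\Lambda^2)<1$ we obtain $\Var\,g_1\le\theta^{m-1}\Var\,f$.

Since $W$ and $Y$ are independent given $U_{S_1}$, also $\Var\,\Ex(f|W)\le\theta^{m-1}\Var\,f$. Take $f=\Pr(W=w|Y)$. Its variance equals its covariance with $\Ind_{(W=w)}$, so Cauchy--Schwarz gives $\Var\,f\le\theta^{m-1}\Pr(W=w)$. By (\ref{chi}), for this value of the pattern,
\begin{equation}\label{contract}
I(W;Y)\le2^{n(T)}\theta^{m-1}.
\end{equation}

\noindent\emph{Step 2: every path has many good vertices.} We may assume $r$ is large. Put $b=3\ell+1$, $M=\lfloor r/b\rfloor-1$ and $m=\lceil M/2\rceil$. Consider a path $o=v_0,\dots,v_{r-1}$ in $T^s_r$. For $1\le i\le M$, its $i$th \emph{block} is the part of $T(v_{ib})$ within distance $3\ell$ of $v_{ib}$. A block is \emph{regular} if it has at most $\Delta$ vertices and each of its paths of $\ell$ edges contains a peak.

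In a regular block the segment $v_{ib},\dots,v_{ib+\ell}$ contains a peak, whose middle vertex is good. Such vertices from different blocks are more than $2\ell$ apart. So a path with at least $m$ regular blocks meets $S_m$.

The expected number of paths with fewer than $m$ regular blocks is $s^{r-1}$ times the probability of the same event for a fixed path having an independent copy of $T^s$ rooted at each vertex. For this fixed path the blocks are independent. Their sizes have second moment at most $C_1^\ell$, where $C_1$ depends only on $\alpha$. A given path of $\ell$ edges has no peak with probability $2^\ell/(\ell+1)!$. So a block is irregular with probability at most
\[\epsilon=C_1^\ell/\Delta^2+(2C_1)^\ell/(\ell+1)! .\]
Put $\alpha_1=\max(\alpha,1)$. Choose $\ell$, and then $\Delta$, so large that $\epsilon\le\frac14(e\alpha_1)^{-2b}$. The expected number of such paths is then at most
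\[\alpha_1^r2^M\epsilon^{M/2}\le\alpha_1^r(e\alpha_1)^{-bM}\le Ce^{-r}.\]

So (\ref{contract}) applies outside probability $Ce^{-r}$. On the exceptional event we use $I(W;Y)\le n(T)\log2$ and Cauchy--Schwarz. The lemma follows because $n(T^s_r)$ is compound Poisson with Poisson-type summands, so that $\Ex2^{n(T_r^s)}=\exp(s(2e^s-1))\le C$.\qed

\subsection{Proof of Proposition \ref{p:F}}
For a finite graph $\Gamma$ with a root $o$, let $\Pi$ be the set of peaks containing $o$. Then
\[\partial F(\Gamma):=F(\Gamma)-F(\Gamma-o)=\ent(\Pi\mid P(\Gamma-o)).\]
This lies between 0 and $\log2$ times the number of edges at neighbors of $o$. Since $F$ is additive over components, $\Ex\,\partial F(T_r^s)=d_r(s)$.

Suppose the ball of radius $r\ge2$ about $o$ induces a tree $T$. Then $\Pi$ is a function of $W$. The pattern $P(\Gamma-o)$ determines $P(T-o)$. Conversely it is determined by $P(T-o)$, $Y$ and the times outside $T$, because a peak that leaves $T$ lies at distance at least $r-1$ from $o$. The times outside $T$ are independent of those inside. Therefore
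\begin{equation}\label{sandwich}
\partial F(T)\ge\partial F(\Gamma)\ge\ent(\Pi\mid P(T-o),Y)\ge\partial F(T)-I_r(T).
\end{equation}
Taking $\Gamma=T^s_{r'}$ with $r'>r$, Lemma \ref{l:decay} gives $0\le d_r(s)-d_{r'}(s)\le Ce^{-cr}$ for $s\le\alpha$. This proves the assertion about $\kappa_r$.

Now let $G_n$ be the subgraph of $G$ induced by $\{1,\dots,n\}$, rooted at $n$, and let $r=\lfloor\eps\log N\rfloor$. Use the coupling of Section \ref{s:back}, with (\ref{sandwich}) where it succeeds and Cauchy--Schwarz where it fails. This gives
\[\Ex\,\partial F(G_n)=d_r(\alpha t)+O(N^{-\delta})\qquad\text{for }\tfrac{n-1}N\le t\le\tfrac nN .\]
Averaging over $t$ and summing over $n$,
\[\Ex F(G)=N\kappa_r(\alpha)+O(N^{1-\delta})=N\kappa(\alpha)+O(N^{1-\delta}).\qquad\rule{1ex}{1ex}\]

\section{The remainder}\label{s:rem}

We prove Proposition \ref{p:rem}. Throughout this section $k=\lceil(L/\log L)^{1/4}\rceil$, so that $k\log k$ and $L/k^3$ are both of order $\lambda_N$.

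\subsection{The upper bound}
Let $P_v$ be the parent set of $v$ if $v$ is a collider, and the empty set otherwise. The sets $P_v$ determine $P$. Suppose some function of $(G,\ba)$ equals $P_v$ outside an event $B$. Then
\[\ent(P_v|G,\ba)\le\ent(\Ind_B)+\Ex[\Ind_B\deg v]\log2\le C\sqrt{\Pr(B)} .\]
So it suffices to estimate $P_v$ with error probability $e^{-c\lambda_N}$.

Outside probability $O(N^{-\delta})+C\alpha^k/k!\le e^{-c\lambda_N}$, the vertex $v$ is tame, and it and its neighbors have degree at most $k$. Condition on such $(G,U)$. Every $c_w$ in (\ref{corr}) is then at least $1/(k+1)$.

Testing pairs of neighbors separately would lose a factor $k$ in the exponent, so we test sets. For a set $S$ of at least two neighbors of $v$, and $u\in S$, put
\[X=\sum_{w\in S\setminus\{u\}}\xi_w,\qquad m=\sum_{w\in S\setminus\{u\}}c_w=\Ex\xi_vX .\]
Write $\langle\cdot\rangle$ for the average over the $L$ coordinates. \emph{Accept} $S$ if for every $u\in S$
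\[\langle\xi_vX\rangle\ge\frac14\qquad\text{and}\qquad\langle\xi_uX\rangle\le\frac1{20(k+1)} .\]
Our estimate of $P_v$ is the union of the accepted sets.

The variable $X$ has three parts: the sum over parents, whose terms are independent, bounded and centered; the sum of $\xi_w-c_w\xi_v$ over children, whose terms have these properties conditionally; and a multiple of $\xi_v$ with coefficient at most $m$. So $X$, $\xi_vX$ and $\xi_uX$ have sub-Gaussian norm at most $C(\sqrt k+m)\le C\sqrt k(1+m)$. The coordinates are independent. Hence outside probability
\[4k2^k\exp(-cL/k^3)\le e^{-c\lambda_N},\]
for all $(S,u)$ both averages are within $(1+m)/(100(k+1))$ of their means. Assume this holds.

If $v$ is a collider and $S=P_v$, then $m=(q_v-1)/(q_v+1)\in[\frac13,1]$ and $\Ex\xi_uX=0$, so $S$ is accepted. Now suppose $S$ contains a child $u$. If the first test is passed for this $u$, then $m+(1+m)/100\ge1/4$, so $m\ge1/5$. By (\ref{corr}), $\Ex\xi_uX=c_um$, and so
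\[\langle\xi_uX\rangle\ge\frac{m-(1+m)/100}{k+1}>\frac1{20(k+1)} .\]
Thus $S$ is rejected. The accepted sets therefore consist of parents, and their union is $P_v$.\qed

\subsection{The lower bound}
Given $G$, different components have independent times and names. So $\ent(P|G,\ba)$ is the expectation of a sum of nonnegative terms, one for each component. We keep only the double stars that consist of adjacent vertices $u,v$ with $k$ leaves each. By (\ref{count}), their expected number is at least $Ne^{-Ck\log k}$.

In such a component, with probability $(k+1)^{-2}$ every leaf is earlier than its neighbor. Revealing whether this happens can only lower the conditional entropy. When it happens, the direction of $uv$ is a fair bit determined by the pattern.

Let $Q$ and $Q'$ be the laws of one coordinate when $u$, respectively $v$, is the earlier of the two. Let $(n_a)$ and $(m_a)$ be the letter counts on the leaves of $u$ and of $v$. The leaves have the same law under $Q$ and $Q'$. Given them, the letters at $(u,v)$ equal $(a,b)$ with respective probabilities
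\[\frac{(n_a+\frac1A)(m_b+\frac1A+\Ind_{(a=b)})}{(k+1)(k+2)}\qquad\text{and}\qquad\frac{(n_a+\frac1A+\Ind_{(a=b)})(m_b+\frac1A)}{(k+1)(k+2)} .\]
Hence
\[\chi^2(Q\|Q')=\sum_a\Ex\frac{(n_a-m_a)^2}{(k+1)(k+2)(n_a+1+\frac1A)(m_a+\frac1A)}=O(k^{-3}).\]
The last step is Cauchy--Schwarz: $n_a$ and $m_a$ are independent Binomial$(k,1/A)$, so $\Ex(n_a-m_a)^4=O(k^2)$ and $\Ex(m_a+1/A)^{-2}=O(k^{-2})$. By (\ref{test}),
\[\ent(P|G,\ba)\ge N\exp(-Ck\log k-CL/k^3)\ge Ne^{-C\lambda_N}.\]
This completes the proofs of Proposition \ref{p:rem} and Theorem \ref{t:main}.\qed

\noindent{\bf Remark (directed edges).} Suppose the direction of each edge is displayed. Let $P$ be the whole orientation and $F$ its entropy. Let the named trees $x$ be oriented, with $p(x)$ including the probability of the orientation. Then (\ref{decomp}) holds without its last term. The proofs of Propositions \ref{p:names}--\ref{p:F} apply with every edge declared fixed and with $\Pi$ the directions of the edges at $o$. So the expansion in Theorem \ref{t:main} holds with the corresponding $\kappa$ and $\Psi_N$, and with $R_N$ negligible. The new $\kappa$ exceeds the old by at least $\frac\alpha2e^{-2\alpha}\log2$, which is the contribution of the isolated edges.

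\section{Open problems}\label{s:open}

We have no closed form for $\kappa(\alpha)$, and we do not know whether it is analytic in $\alpha$. Theorem \ref{t:main} shows that $\lambda_N^{-1}\log(N/R_N)$ stays between two positive constants; does it converge?

As Aldous and Ross observe, hybrid names can be attached to any growing graph. Our argument uses the fact that, given the graph, the arrival order is uniform. This fails for preferential attachment, and it would be interesting to know whether Lemma \ref{l:poinc} has an analog there.

\end{document}
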